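# Sharp Exponents for Recovering a Sparse Median Graph from Sparse Subject-Level Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Liu and Caffo estimate the sparse median graph of $T$ subjects by reducing each subject to a sparse graph on $d$ nodes and counting edges. This paper determines what the reduction and the counting each cost. The subjects follow nonparanormal models with bounded degrees, concentration matrices of bounded $\ell_1$ norm, and nonzero partial correlations of size at least $\theta=d^{-\alpha}$. Median edges are separated from the other pairs by a fixed fraction of the subjects. Each subject has about $2r\theta^{-2}\log d$ observations and is reduced, once, to a graph with $O(d^\beta)$ edges, where $1\le\beta<2$.

With the best possible first step, edge counting needs $d^{(2-\beta-r)_++o(1)}$ subjects. If the second step is also arbitrary, and a subject's graph may depend on the graphs of earlier subjects, the exponent becomes
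$$\min\{(\sqrt{2-\beta}-\sqrt r)_+^2,\ 2(1+2\alpha-\beta)_+\}.$$
Both exponents come with matching upper and lower bounds. Without the reduction, any positive power of $d$ suffices. The main tool is an inequality that limits what a short message can reveal about correlations of unknown sign, even when there are far fewer observations than variables.

## 1 Introduction

A conditional independence graph records which of $d$ variables interact directly. In brain imaging each of $T$ subjects has a graph of their own, and a summary of the population is wanted. Han, Liu and Caffo (2013) proposed the *sparse median graph*, which consists of the $s$ edges present in the most subjects (see also Han et al., 2016). Their estimator has two steps. A sparse graph is fitted to each subject by a rank-based version of CLIME (Cai et al., 2011; Liu et al., 2012), and the $s$ most frequent fitted edges are retained.

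Their consistency proof recovers every individual graph. It therefore needs $n\ge C\theta^{-2}\log d$ observations per subject, where $\theta$ is the smallest edge strength and $C$ is a large constant. One would expect many subjects to make up for short scans. Whether they do depends on how much of a dataset survives in a sparse graph, and on how much of that is used by counting edges.

Related questions arise in distributed estimation. Braverman et al. (2016) proved communication lower bounds for sparse means with independent coordinates. Amiraz et al. (2022) showed that voting among about $d^{(1-\sqrt r)^2}$ machines finds a sparse mean of height $\sqrt{2r\log d}$. They raised the questions of optimality and of signals that vary between machines. The closest lower bound is that of Dagan and Shamir (2018), who improved on Shamir (2014). They showed that locating one correlated Gaussian pair takes $d^2/(n\theta^2)$ bits up to logarithms, even with unrestricted interaction. Their Gaussian theorem assumes $n\ge Cd^6$ and small $n\theta^2$, and they observed that some condition on $n$ is needed because the data themselves can be sent. In all of these works the machines share one distribution.

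Here $n$ may be of any polynomial order in $d$, and the edges, their signs and their strengths vary between subjects. Let $\theta=d^{-\alpha}$ and $n\approx2r\theta^{-2}\log d$, and let each subject be reduced to $O(d^\beta)$ edges. Under the conditions of Section 3 (bounded degree and norm, and a margin proportional to $T$), recovery with $T=d^\tau$ is governed by two exponents:
$$\tau_{\rm med}=(2-\beta-r)_+,\qquad \tau^*=\min\big\{(\sqrt{2-\beta}-\sqrt r)_+^2,\ 2(1+2\alpha-\beta)_+\big\}.\tag{1.1}$$

The first is the threshold for edge counting, optimized over the first step. The second is the threshold over all procedures that visit each subject once and retain only its graph. Whenever $\tau_{\rm med}>0$ it exceeds $\tau^*$, so counting is then suboptimal by a power of $d$. For graphs with $O(d)$ edges and $r<1$, counting needs $d^{1-r}$ subjects and the best procedure needs $\min\{d^{(1-\sqrt r)^2},\theta^{-4}\}$, both up to factors $d^{o(1)}$.

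Section 2 collects notation and known tools, and Section 3 defines the model and the procedures compared. Section 4 describes three estimators. Section 5 proves the upper and lower bounds, Section 6 applies them to the original estimator, and Section 7 lists what remains open.

## 2 Background

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_1$ the largest absolute column sum and $\|\cdot\|_{\max}$ the largest absolute entry. Limits are taken as $d\to\infty$. The notation $a\lesssim b$ means $a\le C(\log d)^Cb$, where $C$ depends only on quantities that are held fixed. Put
$$\psi(x)=\min(x^2,|x|),$$
which is 2-Lipschitz. The uniform law on the unit sphere of $\mathbb R^n$ is $\sigma$, and $\nabla$ is the gradient on that sphere.

### 2.1 The Nonparanormal

A vector $X$ is nonparanormal (Liu et al., 2009) if $Z=(f_1(X_1),\dots,f_d(X_d))\sim N(0,\Sigma)$ for strictly increasing $f_j$ and a correlation matrix $\Sigma$. Its graph is the off-diagonal support of $\Omega=\Sigma^{-1}$.

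Let $\widehat R_{ij}=\sin(\pi\widehat\tau_{ij}/2)$, where $\widehat\tau_{ij}$ is Kendall's tau from $N$ observations. For each $A>0$ there is $C_A$ such that $\|\widehat R-\Sigma\|_{\max}\le C_A\sqrt{\log d/N}$ with probability at least $1-d^{-A}$ (Liu et al., 2012).

### 2.2 Probabilistic Tools

**(T1)** If $Q$ has density at most $e^{11b}$ with respect to $\sigma$, and $b\ge1$, then $x\sim Q$ and $w\sim\sigma$ can be coupled so that $|x-w|\le C\sqrt{b/n}$ with probability at least $1-e^{-10b}$.

Indeed, a set $A$ with $\sigma(A)<e^{-21b}$ has $Q(A)\le e^{-10b}$. For any other set, the $C\sqrt{b/n}$-neighborhood has $\sigma$-measure at least $1-e^{-10b}$, by concentration on the sphere (Ledoux, 2001). The theorem of Strassen (1965) now gives the coupling.

**(T2)** For bounded i.i.d. vectors $v_1,\dots,v_D$ in a Hilbert space,
$$\mathbb E\Big\|\sum_jv_j\otimes v_j\Big\|\le2D\|\mathbb Ev_1\otimes v_1\|+C\log D\cdot\mathbb E\max_j\|v_j\|^2 .$$
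This follows by symmetrization from the lemma of Rudelson (1999), applied in the span of the vectors.

**(T3)** For i.i.d. $y_1,\dots,y_q\sim\sigma$ and $h>0$, the bound $\|\sum_jy_jy_j^T\|\le C(n+q+h)/n$ holds with probability at least $1-2e^{-h}$ (Vershynin, 2012, Theorem 5.39).

**(T4)** Let $\rho=\langle w,y\rangle$ with $w\sim\sigma$. A kernel $F(\langle w,y\rangle)$ acts on spherical harmonics of degree $\ell$ by the scalar $\mathbb E[F(\rho)P_\ell(\rho)]$. The Gegenbauer polynomial $P_\ell$ satisfies
$$P_\ell(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\xi)^\ell,$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The Laplacian has eigenvalues $-\lambda_\ell=-\ell(\ell+n-2)$, and it maps $F$ to $(1-\rho^2)F''-(n-1)\rho F'$ (Müller, 1966).

**(T5)** Let $S$ be a centered sum of $N=d^{c+o(1)}$ i.i.d. terms, $c>0$, each of size $\lesssim1$ and variance $v+o(1)$, with $v>0$ fixed. For fixed $a>0$,
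$$\mathbb P(S>a\sqrt{2vN\log d})=d^{-a^2+o(1)}.$$
This combines Bernstein's inequality with Kolmogorov's converse (Stout, 1974, Theorem 5.2.2).

## 3 Models and Concepts

### 3.1 Models

Fix $\alpha,r,\tau>0$, $\beta\in[1,2)$, $\varepsilon\in(0,1/4]$, $M>1$ and an integer $k\ge1$. Following the rare and weak calibration of Donoho and Jin (2004), set
$$\theta=d^{-\alpha},\quad n=\lceil2r\theta^{-2}\log d\rceil,\quad m=\lceil kd^\beta\rceil,\quad T=\lceil d^\tau\rceil,\quad \kappa=\sqrt{2-\beta}.$$
Let $1\le s\le d/4$.

Subject $t$ supplies $n$ i.i.d. nonparanormal observations, independently of the other subjects. It has its own transformations, concentration matrix $\Omega^t$ and graph $\mathcal G^t$. For a pair $e$, let $\zeta_e=\sum_t\mathcal G^t_e$, and sort these counts as $\zeta^{(1)}\ge\zeta^{(2)}\ge\cdots$. The sparse median graph $\mathcal G_s^*$ consists of the $s$ pairs with the largest counts.

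**Definition 3.1.** *A population belongs to $\mathcal P$ if the following hold.*

1. *Every $\mathcal G^t$ has degree at most $k$, and $\|\Omega^t\|_1\le M$.*
2. *Every edge $\{i,j\}$ of $\mathcal G^t$ satisfies $|\Omega^t_{ij}|\ge\theta(\Omega^t_{ii}\Omega^t_{jj})^{1/2}$.*
3. *$\zeta^{(s)}-\zeta^{(s+1)}\ge\varepsilon T$.*

### 3.2 Summary Procedures

**Definition 3.2.** *A summary procedure has a random seed independent of the data, and visits each subject once in an order determined by the seed. It replaces subject $t$ by a graph $\widehat{\mathcal G}^t$ with at most $m$ edges. This graph may be any function of that subject's data, the seed and the earlier graphs. The output is any function of the seed and the $T$ graphs.*

*The procedure is **one-shot** if no graph depends on earlier graphs. It is a **median procedure** if it is one-shot and outputs the $s$ pairs with the largest counts $\sum_t\widehat{\mathcal G}^t_e$, with ties broken by an order determined by the seed.*

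Procedures may use all the parameters of Section 3.1. The second step of a median procedure is the one in Proposition 4.1 of Han, Liu and Caffo (2013).

## 4 Methods

All three estimators use the same statistics within a subject. These are products of nodewise residuals, in the manner of Ren et al. (2015), computed from normal scores. The index $t$ is suppressed.

Split the observations into parts of sizes $n_0=\lceil n/\log d\rceil$ and $n_1=n-n_0$. From the first part compute $\widehat R$ and the CLIME solution
$$\widetilde\Omega\in\arg\min\Big\{\sum_{i,j}|V_{ij}|:\|\widehat RV-I\|_{\max}\le\lambda\Big\},\qquad\lambda=MC_{\tau+2}\sqrt{\log d/n_0}.$$
Average $\widetilde\Omega$ with its transpose and delete the entries of size at most $2M\lambda$. Call the result $\widehat\Omega$. Let $\widehat f_j$ be $\Phi^{-1}$ applied to the first-part empirical distribution function of $X_j$, clipped to $[1/n,1-1/n]$.

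For each observation in the second part, compute
$$U_j=\widehat\Omega_{jj}^{-1/2}\sum_l\widehat\Omega_{jl}\widehat f_l(X_l),$$
rounded to a multiple of $1/n$. For $a>0$, the graph $H(a)$ contains $\{i,j\}$ if
$$\widehat\Omega_{ij}\ne0\qquad\text{or}\qquad\Big|\sum_{\text{second part}}U_iU_j\Big|>a\sqrt{2n_1\log d}.$$

Below, $\delta>0$ is a small constant. If a rule is undefined or exceeds $m$ edges, the subject reports the empty graph.

**Procedure A (thinned votes).** Put $a=\min(\sqrt r,\kappa)-\delta$. Each subject reports each edge of $H^t(a)$ independently with probability $\pi=d^{-(\kappa^2-a^2)-2\delta}$. The $s$ most frequent edges are returned. This is a median procedure.

**Procedure B (nominate, then count).** A random batch of $T_1=\lceil Td^{-\delta}\rceil$ subjects reports $H^t(\kappa+\delta)$. Let $\mathcal C$ be the union of these graphs. Each remaining subject draws a uniform subset of $\mathcal C$ of size $\min(m,|\mathcal C|)$ and reports the drawn pairs that lie in $H^t(\sqrt r/2)$. The $s$ pairs of $\mathcal C$ reported most often by the remaining subjects are returned.

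**Procedure C (coded residuals).** The seed assigns each subject a uniform set of $p=\min\{d,\lfloor m/(n\log^2d)\rfloor\}$ nodes. The subject writes down the residuals $U_j$ and the support of $\widehat\Omega$ on these nodes. It stores this string as the edge indicators of $m$ fixed pairs. The second step decodes $H^t(\sqrt r/2)$ on the assigned nodes and returns the $s$ most frequent edges. This procedure is one-shot.

## 5 Theoretical Properties

### 5.1 Upper Bounds

**Lemma 5.1.** *For each subject in $\mathcal P$, the first part of the data lies in an event of probability $1-O(d^{-\tau-1})$ on which the following hold conditionally and uniformly. Here $a,\delta>0$ are fixed.*

1. *A non-edge lies in $H(a)$ with probability at most $d^{-a^2+o(1)}$.*
2. *An edge lies in $H(a)$ with probability $1-o(1)$ if $a<\sqrt r$, and with probability at least $d^{-(a-\sqrt r)^2-o(1)}$ if $a>\sqrt r$.*
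3. *If $a^2<2$, then $H(a)$ has at most $d^{2-a^2+\delta}$ non-edges with probability $1-O(d^{-\tau-1})$.*

*Proof.* Suppose $\|\widehat R-\Sigma\|_{\max}\le\lambda/M$. Then $\Omega$ is feasible for CLIME. The program separates over columns, so $\|\widetilde\Omega\|_1\le M$. Hence $\|\Sigma\widetilde\Omega-I\|_{\max}\le2\lambda$ and $\|\widetilde\Omega-\Omega\|_{\max}\le2M\lambda$. It follows that the support of $\widehat\Omega$ is contained in that of $\Omega$, and that $E=\widehat\Omega-\Omega$ has $\|E\|_1\lesssim n^{-1/2}$. Note also that $1\le\Omega_{jj}\le M$.

Write $\widehat f_j(X_j)=Z_j+g_j(Z_j)$. Work on the scale $u=\Phi(Z_j)$, and put $\bar u=\min(u,1-u)$. Apply Bernstein's inequality on a grid of mesh $1/n_0$. With the required probability, all the empirical distribution functions have error at most
$$C\{(\bar u\log d/n_0)^{1/2}+\log d/n_0\}.$$
For $\bar u\ge C'\log d/n_0$ this is at most $\bar u/2$. Since $(\Phi^{-1})'(u)\le C/\bar u$, we get $|g_j|\lesssim(n\bar u)^{-1/2}$ there. The remaining range has mass $\lesssim1/n$, and $|\widehat f_j|\lesssim1$. Integration gives $\mathbb Eg_j^2\lesssim1/n$.

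Let $G$ be the diagonal matrix with entries $\mathbb E[Z_jg_j(Z_j)]$, so that $\|G\|_{\max}\lesssim n^{-1/2}$. Because $\mathbb E[Z_i\mid Z_j]=\Sigma_{ij}Z_j$, the second moment matrix of the scores is $\Sigma+\Sigma G+G\Sigma$, up to entries $\lesssim1/n$. Multiply on both sides by $\widehat\Omega$, and use $\widehat\Omega\Sigma=I+E\Sigma$. The result is
$$2\widehat\Omega-\Omega+G\widehat\Omega+\widehat\Omega G,$$
again up to entries $\lesssim1/n$. Thus, if $\widehat\Omega_{ij}=0$,
$$\Big|\mathbb E\,U_iU_j+\frac{\Omega_{ij}}{(\Omega_{ii}\Omega_{jj})^{1/2}}\Big|\lesssim\frac1n,\qquad|\Omega_{ij}|\lesssim n^{-1/2}.\tag{5.1}$$

Put $U_j^\circ=(\Omega Z)_j/\sqrt{\Omega_{jj}}$. The difference $U_j-U_j^\circ$ is $\lesssim n^{-1/2}$ in $L^2$ and $\lesssim1$ in $L^6$, so it tends to zero in $L^4$. For a pair with $\widehat\Omega_{ij}=0$, the product $U_iU_j$ therefore has variance $1+o(1)$, and its size is $\lesssim1$. Since $n_1\theta^2=(2r+o(1))\log d$, parts 1 and 2 follow from (5.1) and (T5).

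For part 3, call two pairs *linked* if the corresponding products $U_i^\circ U_j^\circ$ are correlated. The covariance of the Gaussian vector $U^\circ$ has the support of $\Omega$. By Wick's formula, each pair is linked to at most $2(k+1)^2$ pairs.

Fix $h$ mutually unlinked non-edges. Any signed sum of their products $U_iU_j$ has variance $h+o(1)$. By (T5) and a union bound over signs, all $h$ lie in $H(a)$ with probability at most $d^{-ha^2+o(1)}$. If $H(a)$ has more than $N=d^{2-a^2+\delta}$ non-edges, it contains at least $(N/2)^h$ such ordered tuples. By Markov's inequality this has probability at most $d^{-h\delta+o(1)}$. Take $h$ large. □

**Theorem 5.2** (Recovery). *For small enough $\delta$, the output equals $\mathcal G_s^*$ with probability tending to one, uniformly over $\mathcal P$, in each of the following cases:*

1. *Procedure A, if $\tau>\tau_{\rm med}$;*
2. *Procedure B, if $\sqrt r<\kappa$ and $\tau>(\kappa-\sqrt r)^2$;*
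3. *Procedure C, if $\beta>2\alpha$ and $\tau>2(1+2\alpha-\beta)_+$.*

*Consequently, some summary procedure succeeds whenever $\tau>\tau^*$.*

*Proof.* Condition on the first parts, which satisfy Lemma 5.1 for all subjects with probability $1-o(1)$.

The three cases share one argument. Let $a<\sqrt r$, and consider a set of pairs that contains $\mathcal G_s^*$. Suppose that $(1-o(1))T$ subjects each examine each of these pairs with a common probability $\pi$, independently across subjects and of their data. The number of examining subjects with $e\in H^t(a)$ is a sum of independent indicators. Its mean is $\pi(\zeta_e+o(T))$. If $\pi T\ge d^c$ for some $c>0$, Chernoff's bound puts all these counts within $\varepsilon\pi T/3$ of $\pi\zeta_e$, with probability $1-o(1)$. The top $s$ pairs then form $\mathcal G_s^*$.

It remains to check these hypotheses and the edge budget.

For A, the exponent of $1/\pi$ tends to $\tau_{\rm med}$ as $\delta\to0$. By Lemma 5.1, every $H^t(a)$ has at most $2d^{2-a^2+\delta}$ edges with probability $1-o(1)$. After thinning, the expected number is at most $2d^{\beta-\delta}$. By Chernoff's bound, no subject exceeds $m$.

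For B, part 3 of the lemma, with $\delta^2$ in place of $\delta$, bounds the number of non-edges in $H^t(\kappa+\delta)$ by $d^{\beta-2\kappa\delta}\le m/2$. There are at most $kd/2\le m/2$ true edges. Each median edge is present in at least $\varepsilon T$ subjects. With probability $1-o(1)$, each is therefore present in at least $\varepsilon T_1/2$ subjects of the first batch. It then misses $\mathcal C$ with probability at most
$$\exp\{-d^{\tau-\delta-(\kappa+\delta-\sqrt r)^2-o(1)}\},$$
which is $o(d^{-1})$ for small $\delta$. Since $|\mathcal C|\le mT_1$, the second batch has $\pi\ge1/T_1$, so $\pi T\ge d^\delta/2$.

For C, the string has $O(pn\log d)\le m$ bits, and
$$\pi=\frac{p(p-1)}{d(d-1)}=d^{-2(1+2\alpha-\beta)_+-o(1)}.$$

Finally, if $\sqrt r\ge\kappa$, then $\tau^*=\tau_{\rm med}=0$ and case 1 applies. If $\beta\le2\alpha$, the second term in $\tau^*$ is at least 2 and is not the minimum. □

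With no edge budget, the same argument applies with $\pi=1$. Every $\tau>0$ then suffices.

### 5.2 The Hard Populations

Reserve two disjoint sets of $D=\lfloor d/4\rfloor$ nodes, called left and right. The $D^2$ pairs between them are the *candidates*. On the other nodes, give every subject the same $s-1$ disjoint edges, with correlation $\theta$.

A subject *carries* the candidate $e$ at strength $\gamma$ if the two coordinates of $e$ have correlation $\pm\vartheta$, where $\vartheta=\theta\sqrt{\gamma/r}$. The sign is a fair coin, tossed separately for each subject. The data are Gaussian, and all other correlations vanish. For fixed $\gamma\ge r$ and large $d$, conditions 1 and 2 of Definition 3.1 hold.

Multiply each reserved coordinate of each subject by an independent scale whose logarithm is uniform on $[-R,R]$. This stays within the nonparanormal model. For fixed $d$, as $R\to\infty$, the norms of the data columns become independent of everything else in total variation, with a law that does not depend on the candidates carried.

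We may therefore put these norms, together with the unreserved columns, into the seed, and condition on the seed. What remains of a subject is the directions $x_1,\dots,x_D$ of its left columns and $y_1,\dots,y_D$ of its right columns. If no candidate is carried, these are i.i.d. with law $\sigma$. Call this law $\mathbb P_0$.

Write $\rho_a=a\sqrt{2\log d/n}$.

**Lemma 5.3.** *Carrying $(i,j)$ at strength $\gamma$ has likelihood ratio $L_\gamma(\langle x_i,y_j\rangle)$ with respect to $\mathbb P_0$, where $L_\gamma$ is even and increasing in $|\rho|$. For fixed $a$:*

1. *$L_\gamma(\rho_b)=d^{2b\sqrt\gamma-\gamma+o(1)}$, uniformly for $0\le b\le a$;*
2. *$|L_\gamma'|\lesssim\sqrt n\,L_\gamma$ and $|L_\gamma''|\lesssim nL_\gamma$ on $[-\rho_a,\rho_a]$;*
3. *if $a>\sqrt\gamma$, then $\mathbb E_0[L_\gamma1\{|\rho|>\rho_a\}]\le d^{-(a-\sqrt\gamma)^2+o(1)}$.*

*Proof.* Integrate out the two norms in polar coordinates, and average over the sign. This gives
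$$L_\gamma(\rho)=(1-\vartheta^2)^{n/2}\,\mathbb E\cosh(\vartheta\rho\chi\chi'),$$
where $\chi,\chi'$ are independent chi variables with $n$ degrees of freedom.

By Jensen's inequality, the expectation is at least $\cosh((n-1)\vartheta\rho)$. Since $\chi\chi'\le(\chi^2+\chi'^2)/2$, it is at most $(1-\vartheta|\rho|)^{-n}$. Thus on $[-\rho_{a+1},\rho_{a+1}]$, the function $L_\gamma$ is within a constant factor of $e^{-n\vartheta^2/2}\cosh(n\vartheta\rho)$. This proves part 1.

For complex arguments, $|L_\gamma(z)|\le L_\gamma(\operatorname{Re}z)$. Cauchy's estimate on a disc of radius $1/(n\vartheta)$ proves part 2.

The null density of $\rho$ is at most $\sqrt n\,e^{-(n-3)\rho^2/2}$, and $L_\gamma(\rho)\le\exp\{-n\vartheta^2/2+n\vartheta|\rho|/(1-\vartheta)\}$ everywhere. A Gaussian tail integral proves part 3. □

### 5.3 The Limit of Edge Counting

**Theorem 5.4** (Lower bound for median procedures). *If $\tau<\tau_{\rm med}$, every median procedure has error probability at least $1/2-o(1)$ on some population in $\mathcal P$.*

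*Proof.* The idea is that a rule sensitive enough to vote for a weak edge gives far more votes to a slightly stronger and rarer one.

Choose $\delta>0$ with $\tau+r+2\delta\sqrt r<2-\beta$, and put $\gamma=(\sqrt r+\delta)^2$. Choose $a>\sqrt\gamma$ with $(a-\sqrt r)^2>\tau+1$. Apply Lemma 5.3 separately for $|\rho|\le\rho_{\sqrt\gamma}$ and for $\rho_{\sqrt\gamma}<|\rho|\le\rho_a$. This gives
$$L_r\le d^{r+2\delta\sqrt r+o(1)}+d^{-\delta^2/2}L_\gamma+L_r1\{|\rho|>\rho_a\}.\tag{5.2}$$

Let $A_e$ be the expected count of $e$ when all subjects carry $e$ at strength $r$. Define $\widetilde A_e$ in the same way for strength $\gamma$. Under $\mathbb P_0$, the expected counts of the candidates sum to at most $mT$. Integrating (5.2) over the events $\{e\in\widehat{\mathcal G}^t\}$ and summing over $t$ gives
$$A_e\le\omega_e+d^{-\delta^2/2}\widetilde A_e,\qquad\omega_e\ge0,\qquad D^{-2}\sum_e\omega_e=o(1).\tag{5.3}$$

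Draw candidates $e,e'$ independently and uniformly. Let each subject independently carry $e$ at strength $r$ with probability $2/3$, and otherwise carry $e'$ at strength $\gamma$. With probability $1-o(1)$ the population lies in $\mathcal P$, and its median graph contains $e$ but not $e'$.

The subjects carrying $e'$ contribute at most $mT/D^2=o(1)$ to the expected count of $e$, on average over $e$. By symmetry, $A_e\le A_{e'}$ with probability at least $1/2$. So, by (5.3), with probability at least $1/2-o(1)$ over $(e,e')$, the expected count of $e$ is at most
$$o(1)+d^{-\delta^2/2}\widetilde A_{e'}.$$
The count of $e'$ is a sum of independent indicators with mean at least $\widetilde A_{e'}/3$.

If $\widetilde A_{e'}>d^{\delta^2/4}$, the inequalities of Chernoff and Markov show that $e'$ outranks $e$ with probability $1-o(1)$. The output is then wrong.

Otherwise, $e$ has count zero with probability $1-o(1)$. A pair with count zero is selected only if it is among the first $s$ pairs in the tie-breaking order. For the random pair $e$, this has probability at most $s/D^2=o(1)$. □

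### 5.4 An Information Inequality

Assume $\sqrt r<\kappa$, and write $L=L_r$. Put
$$\Lambda=L(\rho_\kappa)=d^{2\kappa\sqrt r-r+o(1)},$$
so that $1\le\Lambda\le d$ for large $d$.

Fix a smooth nondecreasing function $\varphi$ with $\varphi(y)\le y$, equal to $y$ on $[0,1]$ and constant on $[2,\infty)$. Define
$$F=\Lambda\varphi(L/\Lambda),\qquad K=F-\mathbb E_0F,\qquad K_{ij}=K(\langle x_i,y_j\rangle).$$
Then $F$ is even and nondecreasing in $|\rho|$. Also $0\le F\le2\Lambda$ and $\mathbb E_0F\le1$. The derivatives of $F$ vanish unless $L\le2\Lambda$, in which case $|\rho|\le\rho_{2\kappa}$ and $L\le2F$. Lemma 5.3 therefore gives
$$|F'|\lesssim\sqrt n\,F,\qquad|\rho F'|\lesssim F,\qquad|F''|\lesssim nF.\tag{5.4}$$

All probabilities in this subsection are under $\mathbb P_0$. Put $F_j(w)=F(\langle w,y_j\rangle)$, and define a matrix $\Gamma$, depending on $y=(y_1,\dots,y_D)$, by
$$\Gamma_{jl}=n^{-1}\mathbb E_{w\sim\sigma}\langle\nabla F_j(w),\nabla F_l(w)\rangle .$$

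Call $y$ *regular* if $\|\sum_{j\in J}y_jy_j^T\|\le C(1+|J|\log d/n)$ for every set $J$. By (T3) and a union bound, this has probability at least $1-d^{-10}$ for a suitable $C$. For regular $y$ and weights $c_j\ge0$, integration over the level sets of $c$ gives
$$\Big\|\sum_jc_jy_jy_j^T\Big\|\lesssim\max_jc_j+n^{-1}\sum_jc_j.\tag{5.5}$$

**Lemma 5.5.** *We have $\mathbb E\|\Gamma\|\lesssim\Lambda+d/n^2$. The matrix $\mathbf K=(K_{ij})$ satisfies $\mathbb E\|\mathbf K\|^2\lesssim d\Lambda+d^2/n^2$.*

*Proof.* The matrix $\Gamma$ is the Gram matrix of the i.i.d. vector fields $n^{-1/2}\nabla F_j$. Their squared $L^2$ norms are $\lesssim\mathbb EF^2\le2\Lambda$. By (T4), their second moment operator has norm
$$\sup_\ell\lambda_\ell c_\ell^2/n,\qquad c_\ell=\mathbb E[FP_\ell].$$
Since $F$ is even and $\lambda_0=0$, only $\ell\ge2$ contributes.

For $\ell\ge2$, the formula in (T4) gives $|P_\ell(\rho)|\le\rho^2+1/(n-1)$. The Laplacian of $F$ is supported on $|\rho|\le\rho_{2\kappa}$, and by (5.4) its absolute value is $\lesssim nF$. Integration by parts thus gives $\lambda_\ell|c_\ell|\lesssim1$. As $\lambda_\ell\ge n$, the operator norm is $\lesssim n^{-2}$. The first claim follows from (T2).

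Given $y$, the rows of $\mathbf K$ are i.i.d. and centered. By the Poincaré inequality on the sphere, their covariance is at most $\frac n{n-1}\Gamma$. The squared norm of row $i$ is at most $2\Lambda\sum_j|K_{ij}|$. Given $x_i$, the terms $|K_{ij}|$ are independent, bounded by $2\Lambda\le2d$, and have mean at most 2. By Bernstein's inequality, the largest squared row norm has expectation $\lesssim d\Lambda$. Apply (T2) conditionally on $y$. □

The next lemma bounds the effect of knowing a little about one column.

**Lemma 5.6.** *There is a constant $C_0$ with the following property. Let $y$ be regular and $\log d\le b\le n/(\log d)^{C_0}$. Let $Q$ have density at most $e^{11b}$ with respect to $\sigma$, and put $\mu_j=\mathbb E_{x\sim Q}K(\langle x,y_j\rangle)$. Then for every set $J$,*
$$\sum_{j\in J}\psi(\mu_j)\lesssim b(\|\Gamma\|+\Lambda)+|J|b^2/n^2.$$

*Proof.* Call the sum $S$. Let $u_j$ be $\mu_j$ clipped to $[-1,1]$, and put $g=\sum_{j\in J}u_jF_j$. Then
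$$\sum_Ju_j\mu_j=S,\qquad\sum_Ju_j^2\le S,\qquad\sum_J|u_j|\le\sqrt{|J|S}.$$

Couple $x\sim Q$ with $w\sim\sigma$ by (T1), so that $S=\mathbb E[g(x)-g(w)]$. Put $v=x-w$. The event $|v|>C\sqrt{b/n}$ contributes at most $2\Lambda d\cdot d^{-10}\le1$.

Since $\langle v,w\rangle=-|v|^2/2$, Taylor's formula for $F$ gives
$$g(x)-g(w)=\langle v,\nabla g(w)\rangle-\frac{|v|^2}2\sum_Ju_j\langle w,y_j\rangle F'(\langle w,y_j\rangle)+\frac12\sum_Ju_jF''(\xi_j)\langle v,y_j\rangle^2,$$
where $\xi_j$ lies between $\langle w,y_j\rangle$ and $\langle x,y_j\rangle$.

Put $h_j=F_j(x)+F_j(w)$. Then $F(\xi_j)\le h_j\le4\Lambda$ and $\mathbb Eh_j\le2+|\mu_j|$. When $|v|\le C\sqrt{b/n}$, (5.4) and (5.5) show that the last two terms are
$$\lesssim b\Lambda+\frac bn\sum_J|u_j|h_j.$$
Moreover, $\mathbb E|\nabla g(w)|^2\le n\|\Gamma\|S$. Taking expectations,
$$S\lesssim\sqrt{b\|\Gamma\|S}+b\Lambda+\frac bn\big(\sqrt{|J|S}+S\big).$$
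The implicit factor does not depend on $C_0$. For large $C_0$ the term $bS/n$ is absorbed on the left, and solving for $S$ proves the lemma. □

**Proposition 5.7** (Information in a short message). *Let $W$ be any function of $(x,y)$ with at most $e^B$ values, where $B\ge d\log^2d$. Then*
$$\sum_{i,j}\mathbb E\,\psi\big(\mathbb E[K_{ij}\mid W]\big)\lesssim B\Lambda+\frac{B^2}{n^2}.$$

*Proof.* Let $u_{ij}$ be $\mathbb E[K_{ij}\mid W]$ clipped to $[-1,1]$, and put $Y_{ij}=u_{ij}K_{ij}-u_{ij}^2/2$. The left side is at most $2\sum\mathbb EY_{ij}$. We shall use two facts:

- $u\mu-u^2/2\le\psi(\mu)$ whenever $|u|\le1$;
- $Y_{ij}\le2d$, so an event of probability $O(d^{-10})$ contributes a negligible amount to the sum.

*Removing columns.* Maintain sets $I$ and $J$ of active left and right columns, initially all of them. Stop when one set is empty, or when both have size at most
$$p_0=8B(\log d)^{C_0}/n.$$
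Otherwise perform a round on the larger set, up to a maximum of $N=\lceil12\log_2d\rceil$ rounds.

Let $V$ record $W$ and all active sets so far. It has at most $e^B2^{DN}\le e^{2B}$ values.

Consider a round with $p=|I|\ge|J|$; the other case is symmetric. Put $b=8B/p$, which lies in the range of Lemma 5.6. Let $f_i$ be the conditional density of $x_i$ given $(V,y)$. Remove from $I$ every $i$ with $f_i(x_i)\le e^b$.

*The rounds end.* Except with probability $e^{-B}$, the observed value of $V$ has conditional probability at least $e^{-3B}$ given $y$. Since $x$ is independent of $y$, its conditional law given $(V,y)$ then has relative entropy at most $3B$ with respect to $\sigma^{\otimes D}$.

Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Also, $f(\log f)_+\le f\log f+1$. Hence
$$\sum_i\mathbb E[(\log f_i(x_i))_+\mid V,y]\le3B+D\le4B.$$
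By Markov's inequality, the expected number of survivors in $I$ is at most $4B/b=p/2$.

Each round therefore halves the expectation of $|I||J|\,1\{\text{not stopped}\}$, up to an additive $d^2e^{-B}$. The probability of not having stopped after $N$ rounds is at most $2d^{-10}$.

*The cost of a round.* Removing $i$ deletes the pairs $\{i\}\times J$ from the active block. Condition on $(V,y)$, which fixes $J$ and all the $u_{ij}$. Irregular $y$, and removals whose conditional probability is below $d^{-10}$, are negligible.

For any other $i$, the law of $x_i$ given its removal has density at most $d^{10}e^b\le e^{11b}$. By Lemma 5.6, the conditional expectation of the sum of $Y_{ij}$ over the deleted pairs is
$$\lesssim p\big\{b(\|\Gamma\|+\Lambda)+|J|b^2/n^2\big\}\lesssim B(\|\Gamma\|+\Lambda)+B^2/n^2.$$
The last step uses $|J|\le p$. By Lemma 5.5 and $d\le B$, the expectation is $\lesssim B\Lambda+B^2/n^2$. There are $N\lesssim1$ rounds.

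*The final block.* At stopping, $I\times J$ is empty or has both sides at most $p_0$. Since $|K|\le K+2$,
$$\sum_{I\times J}Y_{ij}\le\sum_{I\times J}(K_{ij}+2)\le p_0\|\mathbf K\|+2p_0^2\le\|\mathbf K\|^2+3p_0^2.$$
By Lemma 5.5, the expectation is again $\lesssim B\Lambda+B^2/n^2$. Every pair is either deleted exactly once or lies in the final block, which completes the proof. □

### 5.5 The Limit of All Summary Procedures

**Theorem 5.8** (Lower bound for all procedures). *If $\tau<\tau^*$, every summary procedure recovers $\mathcal G_s^*$ with probability $o(1)$ on some population in $\mathcal P$. This holds for any number of subjects up to $\lceil d^\tau\rceil$, and for Gaussian populations in which all subjects have the same graph.*

*Proof.* Since $\tau^*>0$, we have $\sqrt r<\kappa$. Let $\mathbb P_e$ be the law under which every subject carries $e$ at strength $r$. The median graph consists of $e$ and the $s-1$ fixed edges, and the margin is $T$.

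Number the subjects in the order visited. The likelihood ratio of the $T$ graphs with respect to $\mathbb P_0$ is $\prod_t(1+\xi_t)$, where
$$\xi_t=\mathbb E_0[L_e^t\mid\widehat{\mathcal G}^1,\dots,\widehat{\mathcal G}^t]-1$$
and $L^t_e$ is the likelihood ratio of subject $t$. The $\xi_t$ are martingale differences under $\mathbb P_0$. Put $\eta_e=\sum_t\mathbb E_0\psi(\xi_t)$.

Given the earlier graphs, $\widehat{\mathcal G}^t$ is a function of subject $t$'s directions with at most $e^B$ values, where $B=3m\log^2d$. Write
$$L-1=K+\{(L-F)-\mathbb E_0(L-F)\},\qquad0\le L-F\le L\,1\{|\rho|>\rho_\kappa\}.$$
Combine Proposition 5.7, part 3 of Lemma 5.3 and the Lipschitz property of $\psi$. The average of $\eta_e$ over the candidates satisfies
$$\bar\eta\le Td^{o(1)}\Big\{\frac{m\Lambda}{d^2}+\frac{m^2}{n^2d^2}+d^{-(\kappa-\sqrt r)^2}\Big\}.$$
Here
$$\frac{m\Lambda}{d^2}=d^{-(\kappa-\sqrt r)^2+o(1)},\qquad\frac{m^2}{n^2d^2}=d^{-2(1+2\alpha-\beta)+o(1)}.$$
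Thus $\bar\eta\to0$.

Some $|\xi_t|$ exceeds $1/2$ with $\mathbb P_0$-probability at most $4\eta_e$. Off that event,
$$\prod_t(1+\xi_t)\ge1+\sum_t\xi_t-\sum_t\xi_t^2.$$
Split each $\xi_t$ according to whether $|\xi_t|\le1$, and center both parts conditionally. This gives $\mathbb E_0|\sum_t\xi_t|\le\sqrt{\eta_e}+2\eta_e$. The total variation distance between the two laws of the graphs is therefore
$$\mathbb E_0\Big(1-\prod_t(1+\xi_t)\Big)_+\le7\eta_e+\sqrt{\eta_e}.$$

Any output is correct for at most one candidate. The success probability, averaged over $e$, is thus at most $D^{-2}+7\bar\eta+\sqrt{\bar\eta}=o(1)$, uniformly in the seed. Some choice of $e$, signs and scales does no better than the average. □

**Remark 5.9.** *The term $B\Lambda$ in Proposition 5.7 is the analogue of the bound for truncated likelihood ratios with independent coordinates in Braverman et al. (2016). The $D^2$ inner products here are built from only $2nD$ numbers, and the term $B^2/n^2$ accounts for their dependence. It corresponds to describing about $B/n$ columns in full, as Procedure C does. Heterogeneity enters through the subject-specific signs: they make $F$ even, which removes the harmonic of degree one in Lemma 5.5.*

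## 6 Applications

The estimator of Han, Liu and Caffo (2013) is a median procedure whenever each subject's fit is limited to $m$ edges. Their consistency theorem covers $r$ above a constant that depends on $M$.

Take $\beta=1$, so that the fitted graphs have the same order of size as the true ones. Over the class $\mathcal P$, Theorems 5.2, 5.4 and 5.8 give the following picture.

- For $r\ge1$, a median procedure succeeds with any positive power of $d$ subjects.
- For $r<1$, no tuning or replacement of CLIME lets edge counting succeed with $d^\tau$ subjects, $\tau<1-r$. Procedure A attains this exponent.
- For $r<1$, changing the second step as well, and allowing two batches, lowers the exponent to $\min\{(1-\sqrt r)^2,4\alpha\}$ and no further.

Table 1: Exponent of $d$ in the number of subjects needed when $\beta=1$.

| $r$ | $\alpha$ | Edge counting | Best summary procedure | No edge budget |
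|---|---|---|---|---|
| 1/4 | 1/4 | 3/4 | 1/4 | 0 |
| 1/4 | 1/32 | 3/4 | 1/8 | 0 |
| 0.81 | 1/4 | 0.19 | 0.01 | 0 |

## 7 Discussion

In the regime studied, the two steps of sparse median graph estimation have separate polynomial costs. Reduction to sparse graphs is costly because a weak edge is rarely among a subject's strongest-looking pairs. Counting adds a further cost because it must stop strong, rare edges from outvoting weak, common ones.

One case is not settled. For one-shot procedures with an arbitrary second step, the exponent lies between $\tau^*$ and $\min\{\tau_{\rm med},2(1+2\alpha-\beta)_+\}$. These agree when $r\ge2-\beta$ or $2(1+2\alpha-\beta)_+\le(\kappa-\sqrt r)^2$. Otherwise, the procedure given here that attains $\tau^*$ uses two batches.

The results do not cover repeated visits to a subject, margins of order $o(T)$, or the boundary values of $\tau$. Procedure C uses its graph as a code, so it shows that the lower bound is sharp without producing an interpretable graph for each subject.

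## References

Amiraz, C., Krauthgamer, R., and Nadler, B. (2022). Distributed sparse normal means estimation with sublinear communication. *Information and Inference*. arXiv:2102.03060.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. In *COLT*. arXiv:1803.01420.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994.

Han, F., Han, X., Liu, H., and Caffo, B. (2016). Sparse median graphs estimation in a high-dimensional semiparametric model. *Annals of Applied Statistics*, 10:1397–1426.

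Han, F., Liu, H., and Caffo, B. (2013). Sparse median graphs estimation in a high dimensional semiparametric model. arXiv:1310.3223.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics*, 40:2293–2326.

Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10:2295–2328.

Müller, C. (1966). *Spherical Harmonics*. Springer.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43:991–1026.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164:60–72.

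Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems*, volume 27.

Stout, W. F. (1974). *Almost Sure Convergence*. Academic Press.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
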